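# A Short Proof of Local Convergence for Lookahead and Stable Opponent Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Letcher showed that lookahead and Stable Opponent Shaping (SOS) converge locally to stable fixed points with invertible Hessian, in any differentiable game and for sufficiently small learning rates. The core of that result is the positive stability of a non-symmetric matrix, obtained through a matrix square root, a case analysis and a compactness argument. We replace these steps by a single expansion of a squared norm, which shows that the linearised update is a contraction. Positive stability and local convergence both follow directly, without Ostrowski's Theorem. The proof needs only twice continuously differentiable losses, and also gives an explicit admissible learning rate.

## 1 Introduction

When several agents run gradient descent on interdependent losses, they can spiral away from an equilibrium however small their steps. Lookahead [Zha] counters this by letting each agent respond to the predicted steps of the others. SOS [Let] adds a controlled amount of the opponent shaping introduced in [Foe].

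The main result of [Let] is that both methods converge locally to stable fixed points with invertible Hessian $H$, for small learning rates $\alpha$ (Corollary 3.14 and Theorem 4.2 there). The difficulty lies in [Let, Th. 3.12], which says that every eigenvalue of

$$G=(I-\alpha H_o)H$$

has positive real part for small $\alpha>0$, where $H_o$ is the block off-diagonal part of $H$.

The original proof conjugates $G$ by a matrix square root and expands that root in $\alpha$. It then separates unit vectors according to whether $u^\intercal Hu$ vanishes, and appeals to compactness for uniformity. Convergence is deduced from Ostrowski's Theorem, which for SOS takes a further argument that the update is smooth near the fixed point. The conference version [Let2] uses the same similarity transformation and assumes thrice continuously differentiable losses. We know of no other proof for general games.

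Our proof rests on the identity $(I+\alpha H_o)(I-\alpha H_o)=I-\alpha^2H_o^2$. It shows that a linearised lookahead step is an *implicit* gradient step in a weighted norm, up to an error of order $\alpha^3$. Such a step decreases the squared norm by at least order $\alpha^2$, so the error is harmless.

The ingredients have precedents. The decrease of distance under implicit steps is the basic inequality of the proximal point method [Roc]. Extragradient is analysed as an approximate proximal step in [Mok], and proximal steps in a norm depending on the step size appear in [He]. Our weight agrees to first order with the one implicit in the similarity transformation of [Let]. Closest to our setting is competitive gradient descent, which uses $(I+\alpha H_o)^{-1}$ in place of $I-\alpha H_o$. The second matrix is viewed as a truncation of the first in [Sch], and [Ma] prove local convergence for the first through eigenvectors and Ostrowski's Theorem. Our contribution is identity (2) below and the resulting proof for lookahead and SOS.

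Section 2 fixes notation, Section 3 treats lookahead and Section 4 treats SOS. The whole proof consists of Proposition 3.1, Theorem 3.2 and their application in Corollary 3.4 and Theorem 4.1. It invokes no result from the works above. The appendices contain by-products and a comparison with the original argument.

## 2 Multi-Loss Optimisation

### 2.1 Differentiable Games

All matrices are real. We write $M\succeq0$ if $x^\intercal Mx\ge0$ for all real $x$, and $M\succ0$ if the inequality is strict for $x\neq0$. Symmetry is not implied. A matrix is *positive stable* if its eigenvalues all have positive real part.

The Euclidean norm and its operator norm are written $\|\cdot\|$. For symmetric $P\succ0$ we put $\|x\|_P^2=x^\intercal Px$, and write $\|\cdot\|_P$ for the induced operator norm too.

**Definition 2.1.** A *differentiable game* consists of twice continuously differentiable losses $L^1,\dots,L^n:\mathbb R^d\to\mathbb R$, where player $i$ controls the block $\theta^i$ of $\theta=(\theta^1,\dots,\theta^n)$. Its *simultaneous gradient* is $\xi=(\nabla_1L^1,\dots,\nabla_nL^n)$, and its *Hessian* $H$ is the Jacobian of $\xi$.

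Split $H=H_d+H_o$ into diagonal and off-diagonal blocks. The $i$th diagonal block is the ordinary Hessian of $L^i$ in $\theta^i$, so $H_d$ is symmetric.

**Definition 2.2.** A point $\bar\theta$ is a *stable fixed point* (SFP) if $\xi(\bar\theta)=0$ and $H(\bar\theta)\succeq0$ is invertible.

Invertibility is the standing assumption of [Let, Remark 2.12]. That work also asks for $H\succeq0$ on a neighbourhood of $\bar\theta$, which we do not need.

An iteration $\theta\leftarrow F(\theta)$ *converges locally* to $\bar\theta$ if it does so from every starting point in some neighbourhood of $\bar\theta$.

### 2.2 Second-Order Gradient Methods

Define the shaping term $\chi$ blockwise by $\chi_i=\sum_{j\ne i}(H_{ji})^\intercal\nabla_jL^i$. It is continuous in $\theta$. For $p\in[0,1]$ let

$$\xi_p=(I-\alpha H_o)\xi-p\alpha\chi .$$

The update $\theta\leftarrow\theta-\alpha\xi_p$ is called *$p$-LOLA*, and *lookahead* is the case $p=0$. Given $a,b\in(0,1)$, *SOS* takes $p=\min\{p_1,p_2\}$ at each step, where

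$$p_1=\begin{cases}\min\left\{1,\dfrac{a\|\xi_0\|^2}{\alpha\langle\chi,\xi_0\rangle}\right\}&\text{if }\langle\chi,\xi_0\rangle>0,\\[2mm] 1&\text{otherwise,}\end{cases}\qquad p_2=\begin{cases}\|\xi\|^2&\text{if }\|\xi\|<b,\\ 1&\text{otherwise.}\end{cases}$$

## 3 Theoretical Results

### 3.1 Local Convergence

We begin with the standard fact that a contracting linearisation gives local convergence.

**Proposition 3.1.** Let $\xi(\bar\theta)=0$ and

$$F(\theta)=\theta-\alpha X(\theta)\xi(\theta)+r(\theta),$$

where the matrix $X$ is continuous and $\|r\|\le C\|\xi\|^2$ near $\bar\theta$ for some constant $C$. Assume $T=I-\alpha X(\bar\theta)H(\bar\theta)$ satisfies $\|T\|_P<1$ for some symmetric $P\succ0$. Then $F$ converges locally to $\bar\theta$ at a linear rate.

*Proof.* Since $\xi(\bar\theta+x)=H(\bar\theta)x+o(\|x\|)$, we have $F(\bar\theta+x)-\bar\theta=Tx+o(\|x\|)$. Fix $q$ with $\|T\|_P<q<1$. Then

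$$\|F(\theta)-\bar\theta\|_P\le q\|\theta-\bar\theta\|_P$$

on a small $\|\cdot\|_P$-ball around $\bar\theta$. In particular $F$ maps this ball into itself, so the inequality can be iterated. □

### 3.2 Lookahead

The next theorem contains [Let, Th. 3.12] as the case $D=H_d$ and $N=H_o$.

**Theorem 3.2.** Let $H\succeq0$ be invertible, and let $H=D+N$ with $D$ symmetric. Define

$$G=(I-\alpha N)H,\qquad T=I-\alpha G,\qquad P=I-\alpha D .$$

There exists $\epsilon>0$ such that for all $0<\alpha<\epsilon$ we have $P\succ0$ and $\|T\|_P<1$, and $G$ is positive stable.

*Proof.* Since $P+\alpha H=I+\alpha N$, we have $(P+\alpha H)G=(I-\alpha^2N^2)H$. Equivalently,

$$PG=HT-\alpha^2N^2H. \tag{1}$$

Take $\alpha$ small enough that $P\succ0$. Expanding the squared norm of $x=Tx+\alpha Gx$ and substituting (1),

$$\begin{aligned}\|x\|_P^2-\|Tx\|_P^2&=2\alpha\,(Tx)^\intercal PGx+\alpha^2\|Gx\|_P^2\\ &=2\alpha\,(Tx)^\intercal H(Tx)+\alpha^2\,x^\intercal\big[\,G^\intercal PG-2\alpha\,T^\intercal N^2H\,\big]x .\end{aligned}\tag{2}$$

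The first term is non-negative because $H\succeq0$. The matrix in brackets tends to $H^\intercal H\succ0$ as $\alpha\to0$, so it is positive definite for all small $\alpha$. For such $\alpha$ we obtain $\|Tx\|_P<\|x\|_P$ for all $x\ne0$, and hence $\|T\|_P<1$.

It follows that $T^k\to0$. Every eigenvalue $\lambda$ of $G$ therefore satisfies $|1-\alpha\lambda|<1$, which forces $\operatorname{Re}\lambda>0$. □

**Remark 3.3.** Writing $x'=Tx$, equation (1) reads $P(x'-x)=-\alpha Hx'+\alpha^3N^2Hx$. The gradient $Hx'$ is evaluated at the *new* point, so this is the approximate implicit step described in the introduction.

**Corollary 3.4.** Let $\bar\theta$ be an SFP. For all sufficiently small $\alpha>0$, lookahead converges locally to $\bar\theta$ at a linear rate.

*Proof.* Apply Theorem 3.2 to the splitting $H=H_d+H_o$ at $\bar\theta$, then Proposition 3.1 with $X=I-\alpha H_o$ and $r=0$. □

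## 4 Stable Opponent Shaping

Near a fixed point, the shaping term of SOS is too small to affect the linearisation. This gives [Let, Th. 4.2] without any need for $p$ to be regular.

**Theorem 4.1.** Let $\bar\theta$ be an SFP of a differentiable game. There exists $\epsilon>0$, depending only on $H_d(\bar\theta)$ and $H_o(\bar\theta)$, such that SOS converges locally to $\bar\theta$ at a linear rate for all $0<\alpha<\epsilon$ and $a,b\in(0,1)$.

*Proof.* Take $\epsilon$ from Theorem 3.2 for the splitting $H=H_d+H_o$ at $\bar\theta$. The SOS update has the form in Proposition 3.1, with $X=I-\alpha H_o$ and $r=\alpha^2p\chi$. Near $\bar\theta$ the function $\chi$ is bounded and $\|\xi\|<b$, so that $0\le p\le\|\xi\|^2$. Hence $\|r\|\le C\|\xi\|^2$ there, and the proposition applies. □

**Remark 4.2.** The agentwise version of SOS in [Let, Remark 4.7] gives player $i$ its own weight $p^i$, with $0\le p^i\le\|\xi_i\|^2$ near $\bar\theta$. The same proof therefore applies.

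Unequal learning rates $\alpha c_i$ are also covered, for fixed $c_i>0$ and small $\alpha$. Let $W$ be block diagonal with blocks $\sqrt{c_i}\,I$. The linearised update is then $T=I-\alpha W^2(I-\alpha H_oW^2)H$, and

$$W^{-1}TW=I-\alpha(I-\alpha WH_oW)\,WHW .$$

Theorem 3.2 applies to $WHW=WH_dW+WH_oW$, so $T$ contracts the norm $\|W^{-1}x\|_P$.

The companion result [Let, Prop. 4.4] also has a short proof.

**Proposition 4.3.** If SOS converges to a point $\bar\theta$ at which $I-\alpha H_o$ is invertible, then $\xi(\bar\theta)=0$.

*Proof.* Since $0\le p\le p_1$, every iterate satisfies $\langle\xi_p,\xi_0\rangle\ge(1-a)\|\xi_0\|^2$. The steps $\alpha\xi_p$ tend to zero and $\xi_0$ is continuous, so in the limit $\xi_0(\bar\theta)=0$. Invertibility gives $\xi(\bar\theta)=0$. □

## 5 Conclusion

For small learning rates, lookahead and SOS shrink the distance to a nearby SFP at every step, provided distance is measured with the weight $I-\alpha H_d$. This one fact gives both positive stability and local convergence, and it uses nothing about $H_d$ except symmetry. The avoidance of unstable points and strict saddles discussed in [Let] and [Let2] is a separate question, which we have not addressed.

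## Appendix A: Further Consequences

No explicit value of $\epsilon$ is obtained in [Let], where it is estimated numerically instead. Identity (2) provides one. We have not optimised the constants.

**Proposition A.1.** In the setting of Theorem 3.2, let $\sigma$ be the smallest singular value of $H$ and $\ell=\max\{\|H\|,\|D\|,\|N\|\}$. If $0<\alpha\le\sigma/(6\ell^2)$ then $P\succ0$ and

$$\|T\|_P^2\le1-\alpha^2\sigma^2/7 .$$

*Proof.* Since $\sigma\le\ell$ we have $\alpha\ell\le\frac16$. Hence

$$\tfrac56\|x\|^2\le\|x\|_P^2\le\tfrac76\|x\|^2,\qquad\|Gx\|\ge\tfrac56\|Hx\|,\qquad\|T\|\le1+\tfrac16\cdot\tfrac76=\tfrac{43}{36}.$$

Using $\|x\|\le\|Hx\|/\sigma$, the bracketed form in (2) is at least

$$\left(\tfrac56\right)^3\|Hx\|^2-\frac{2\alpha\ell^2}{\sigma}\cdot\tfrac{43}{36}\|Hx\|^2\ \ge\ \tfrac{13}{72}\|Hx\|^2\ \ge\ \tfrac{13}{84}\sigma^2\|x\|_P^2 .$$

The claim follows from (2), since $\frac{13}{84}>\frac17$. □

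Note that $\|H_d\|\le\|H\|$ and so $\|H_o\|\le2\|H\|$. Corollary 3.4 and Theorem 4.1 thus hold for all $0<\alpha\le\sigma/(24\|H\|^2)$, with $H=H(\bar\theta)$.

The freedom to choose $D$ lets the same theorem cover other methods.

**Proposition A.2.** Let $\bar\theta$ be an SFP and $N(\theta)$ a continuous matrix function such that $H-N$ is symmetric at $\bar\theta$. There exists $\epsilon>0$ such that

$$\theta\leftarrow\theta-\alpha(I-\beta N)\xi$$

converges locally to $\bar\theta$ whenever $0<\alpha\le\beta<\epsilon$.

*Proof.* Take $T$ and $P$ from Theorem 3.2, with $\beta$ in place of $\alpha$. The linearised update is $(1-\alpha/\beta)I+(\alpha/\beta)T$, whose $P$-norm is less than $1$. Now apply Proposition 3.1. □

The table lists four instances, with $p\in[0,1]$ held constant. For the last two rows, the definition of $\chi$ gives $\chi=-H_o^\intercal\xi$ in two-player zero-sum games, and $\chi=H_o^\intercal\xi=H_o\xi$ when all losses are equal.

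| Method | $N$ | $\beta$ | Result in [Let] |
|---|---|---|---|
| Symmetric lookahead | $H$ | $\alpha$ | Cor. 3.11 |
| Symplectic Gradient Adjustment [Bal], small $\lambda>0$ | $(H-H^\intercal)/2$ | $\lambda$ | Cor. 3.7 |
| $p$-LOLA, two-player zero-sum | $(H_o-pH_o^\intercal)/(1+p)$ | $(1+p)\alpha$ | Prop. 4.8 |
| $p$-LOLA, fully cooperative | $H_o$ | $(1+p)\alpha$ | Prop. 4.9 |

## Appendix B: Comparison with the Original Proof

Three of the steps we have removed need additional justification as they are written in [Let]. The conclusions drawn from them are correct, by Sections 3 and 4.

**Uniformity.** The proof of [Let, Th. 3.12] finds a threshold $\epsilon_u$ for each unit vector $u$. It then obtains a common threshold from [Let, Prop. B.3], which assumes only continuity and compactness. That proposition fails for $g(\alpha,u)=(\alpha-u)^2$ with $u\in[0,1]$. For each $u$ this function is positive at all small $\alpha>0$, yet $g(\alpha,\alpha)=0$. In (2) the limit is taken in a matrix that does not involve $x$, so uniformity is automatic.

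**The two roles of $\alpha$.** Positive stability of a *fixed* matrix $G$ places the eigenvalues of $I-\alpha G$ in the unit disc for small $\alpha$, as in [Let, Prop. 3.2]. This can fail when $G$ itself depends on $\alpha$. For instance, let $J$ be rotation of the plane by a right angle and $G=(I-\alpha J/4)J$. Its eigenvalues $\lambda=\alpha/4\pm i$ have positive real part, but $|1-\alpha\lambda|=1+\alpha^2/4>1$. Theorem 3.2 bounds the update matrix itself.

**Smoothness.** Ostrowski's Theorem is stated in [Let, Th. 3.1] for continuously differentiable updates, whereas Definition 2.1 only makes $H_o$ and $\chi$ continuous. Proposition 3.1 uses a first-order expansion at the single point $\bar\theta$, for which continuity is enough.
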